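# Weakly Damped Inertial Newton Algorithms Captured by Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial Newton methods are known to almost never converge to a strict saddle point. We show that they can still converge to a *circle* of strict saddles when the viscous damping is zero, or is $\alpha/t$ with $\alpha\le 1$ and a large initial time. This happens for the ODE, and for the algorithm with any step-size up to half the Hessian damping parameter. The loss is a quartic least-squares function on $\mathbb R^7$ whose second-order critical points are all global minimizers. After translating and rescaling it, all initializations in a prescribed bounded set are captured. For the ODE, the threshold $\alpha=1$ is exact on this loss. The Newtonian term is responsible: without it, for any lower-bounded analytic loss, any $\alpha>0$ and almost any initialization, a bounded solution of the ODE accumulates at a second-order critical point.

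## 1 Introduction

We consider the minimization of a smooth non-convex loss $\mathcal J\colon\mathbb R^P\to\mathbb R$ by methods derived from the ODE

$$\ddot\theta(t)+a(t)\dot\theta(t)+\beta\nabla^2\mathcal J(\theta(t))\dot\theta(t)+\nabla\mathcal J(\theta(t))=0,\qquad t\ge t_0. \tag{1}$$

With a constant viscous damping $a\equiv\alpha$, this is the dynamical inertial Newton-like system (DIN) of Alvarez et al. [1], from which the algorithm INNA [7] is built. The case $\alpha=0$ is the pure inertial Newton dynamics. The vanishing damping $a(t)=\alpha/t$ gives a Hessian-damped version [4] of Nesterov's ODE [20], which corresponds to $\beta=0$.

Castera [6] proved that DIN and INNA almost never converge to a strict saddle point, although Newton's method does. His result for DIN allows $\alpha\ge0$ and requires a Morse function. His result for INNA allows non-isolated critical points and requires $\alpha>0$. He also experiments with the damping $\alpha/t$, which lies outside both theorems.

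These results exclude a strict saddle as the *limit* of a trajectory. They lead to second-order critical points once trajectories are known to converge, as they do for coercive analytic losses when $\alpha,\beta>0$. It is therefore natural to ask: *on analytic losses, do inertial Newton methods still get away from strict saddles when the viscous damping is removed or allowed to vanish?*

We answer negatively, already for polynomials of degree four. In our example the trajectory slides forever, at vanishing speed, along a circle of critical points. At every point of the circle some normal direction is unstable. However, each direction is unstable on only part of the circle, and the Hessian damping contracts it more on the rest.

Our contributions are as follows.

- We give an explicit quartic loss without spurious minimizers whose strict saddles capture DIN and INNA. This holds for zero damping, and for the damping $\alpha/t$ with $\alpha\le1$ and $t_0$ large. The step-size may be anything up to $\beta/2$ (Theorem 3.1).
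- We prove that capture has probability zero for Nesterov's ODE, for every $\alpha>0$ and every lower-bounded loss with the Łojasiewicz property. Convergence of the trajectories is not assumed (Theorem 4.1).
- We prove that capture has probability zero for (1) with $\beta>0$ and damping $\alpha/t$, $\alpha>1$, on coercive losses with Łojasiewicz exponent below $3/4$ at non-isolated critical points. Our example belongs to this class (Theorem 4.2).

**Related work.** Avoidance of strict saddles was established for gradient descent in [12, 19] and for momentum methods in [9, 18]. A general non-autonomous theorem is given in [16]. For Hessian damping, the closest results after [6] are those of Maulen-Soto, Fadili and Ochs [14], where $a(t)$ is bounded away from zero, and of Apidopoulos, Mavrogeorgou and Tsironis [2], who treat DIN with positive damping under the Łojasiewicz condition instead of the Morse assumption. These works exclude convergence to a single saddle. Manifolds of saddles are excluded in [15] for stochastic gradient descent, by means of the noise. Theorem 3.1 shows that the almost sure convergence to second-order critical points in [2] does not extend to zero damping, nor to the damping $\alpha/t$ with $\alpha\le1$ and $t_0$ large.

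Several of our ingredients are classical.

- Non-convergence under weak damping is studied in [5].
- Contracting a direction before it becomes unstable is the mechanism of delayed loss of stability [17]. It also drives the example of Du et al. [10], where escape is slow but does occur.
- Averaged transverse growth rates are used for invariant subspaces in [3], and frozen-time Lyapunov functions go back at least to [8].
- Our energy estimates follow the Łojasiewicz method of [11].

**Organization.** Section 2 fixes the setting and defines the loss. Section 3 proves capture. Section 4 treats the regimes where capture is impossible. Technical proofs are in the appendices.

## 2 Preliminary Definitions

Throughout, $\mathcal J$ is $C^2$ and lower-bounded, $|\cdot|$ is the Euclidean norm, $\beta\ge0$ and $t_0>0$. A critical point is a *strict saddle* if the Hessian has a negative eigenvalue there, and a *second-order critical point* otherwise.

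We treat the ODE and the algorithm together. For a step-size $\gamma\ge0$, define

$$\mathrm Df(t)=\dot f(t)\quad\text{if }\gamma=0,\qquad \mathrm Df(t)=\frac{f(t+\gamma)-f(t)}{\gamma}\quad\text{if }\gamma>0.$$

In the second case, time runs over $t_0+\gamma\mathbb N$. We study

$$\mathrm D\theta=v-\beta\nabla\mathcal J(\theta),\qquad \mathrm Dv=-a\,v-(1-a\beta)\nabla\mathcal J(\theta),\qquad (\theta,v)(t_0)=(\theta_0,v_0). \tag{2}$$

For $\gamma=0$, this is (1) with $v=\dot\theta+\beta\nabla\mathcal J(\theta)$. For $\gamma>0$, $\beta>0$ and $a\equiv\alpha$, it is exactly INNA, after the change of variable $v=-(\alpha-\frac1\beta)\theta-\frac1\beta\psi$ in the notation of [6].

**Definition 1.** The loss $\mathcal J$ has the *Łojasiewicz property* at $\theta^\star$, with exponent $\vartheta\in[\frac12,1)$, if $|\mathcal J(\theta)-\mathcal J(\theta^\star)|^\vartheta\le C|\nabla\mathcal J(\theta)|$ near $\theta^\star$ for some $C$.

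The property is trivial at non-critical points, and analytic functions have it everywhere [13]. If it holds on a compact set where $\mathcal J$ is constant, a finite cover gives a single exponent and a single constant on a neighborhood of that set.

We now define our loss. Write points of $\mathbb R^7$ as $(z,x,w)\in\mathbb R^2\times\mathbb R^4\times\mathbb R$, let $u_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$, and set

$$F(z,x,w)=\tfrac14\big(|z|^2-1\big)^2+2\sum_{j=1}^4\langle u_j,z\rangle^2x_j^2+\big(|x|^2-\tfrac16\big)^2+\tfrac12(1+z_1^2)\,w^2. \tag{3}$$

This is a coercive sum of squares of polynomials of degree at most two. Let $\mathsf C=\{|z|=1,\ x=0,\ w=0\}$.

**Lemma 2.1.** *The function $F$ has the following properties.*

1. *It has finitely many zeros, and all its other critical points are strict saddles.*
2. *Every point of $\mathsf C$ is critical, with $F=1/36$ and a Hessian eigenvalue below $-0.08$.*
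3. *At every non-isolated critical point, $F$ has the Łojasiewicz property with exponent $2/3$.*

The proof is in Appendix A.

## 3 DIN and INNA Can Be Captured by Strict Saddles

### 3.1 Main Result

**Theorem 3.1.** *Let $\beta>0$, $\gamma\in[0,\beta/2]$ and $R>0$. There exist $\theta^\circ\in\mathbb R^7$ and $r,T>0$ such that the following holds for the quartic loss*

$$\mathcal J(\theta)=\frac{r^2}{\beta^2}\,F\Big(\theta^\circ+\frac{\theta}{r}\Big). \tag{4}$$

*Let $a(t)=\alpha/t$ with $\alpha\in[0,1]$, let $t_0\ge T$, and let $|\theta_0|+|v_0|\le R$. Then the solution of (2) is bounded, $v(t)\to0$, and the set of accumulation points of $\theta$ is the whole circle $r(\mathsf C-\theta^\circ)$. At each of these points, $\nabla^2\mathcal J$ has an eigenvalue below $-0.08/\beta^2$.*

When $\alpha=0$ the system is autonomous, so the condition on $t_0$ is void. The theorem has the following consequence for random initialization.

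**Corollary 3.2.** *Let $\beta>0$, $\gamma\in[0,\beta/2]$ and $\varepsilon>0$, and let $(\theta_0,v_0)$ have any given distribution on $\mathbb R^7\times\mathbb R^7$. There is a quartic loss, whose second-order critical points are all global minimizers, with the following property. With probability at least $1-\varepsilon$, the solution of (2) with $a\equiv0$ accumulates only at strict saddles, and $\lim\mathcal J(\theta(t))>\min\mathcal J$.*

*Proof.* Choose $R$ with $\mathbb P(|\theta_0|+|v_0|\le R)\ge1-\varepsilon$, and apply Theorem 3.1 and Lemma 2.1. ∎

**Remark 3.3.**

- There is no conflict with [6], because the captured trajectories have no limit. The example shows that, for $\alpha=0$, the Morse and convergence assumptions of [6, Corollary 3.2] cannot be replaced by the loss being polynomial, even if one only asks for one second-order critical accumulation point.
- The distribution may be Gaussian, or may have $v_0=0$.
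- For $a\equiv0$ and $\gamma=\beta/2$, the scheme (2) is Nesterov's iteration with momentum $1$ and step $\gamma^2$.

### 3.2 Averaging Along the Circle

In this subsection $\beta=1$, $\mathcal J=F$, and $\gamma\in[0,\frac12]$ is fixed. Constants may depend on $\gamma$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $p$, $y_1,\dots,y_4$ and $y_0$ be the components of $v$ associated with $z$, $x_1,\dots,x_4$ and $w$. We use the coordinates

$$z=|z|e^{i\varphi},\qquad \mu=|z|^2-1,\qquad \bar zp=\rho+i\ell,\qquad \xi=(\mu,\rho),$$

together with $X_0=(w,y_0)$, $X_j=(x_j,y_j)$ for $1\le j\le4$, and $X=(X_0,\dots,X_4)$. Thus $\ell$ is the angular momentum. On $\mathsf C$, the curvatures in the directions $w$ and $x_j$ are

$$\lambda_0(\varphi)=1+\cos^2\varphi,\qquad \lambda_j(\varphi)=4\cos^2\big(\varphi-\tfrac{j\pi}4\big)-\tfrac23\quad(1\le j\le4).$$

We also set

$$A(\lambda)=\begin{pmatrix}-\lambda&1\\-\lambda&0\end{pmatrix},\qquad B=\begin{pmatrix}-2&2\\-1&0\end{pmatrix},\qquad b=\begin{pmatrix}\gamma\\1\end{pmatrix}.$$

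**Lemma 3.4.** *When $a$, $|\xi|$, $|\ell|$ and $|X|$ are small enough,*

$$\begin{aligned}
\mathrm D\ell&=-\big(a+(1-\gamma)\mu\big)\ell+O(|X|^2),\\
\mathrm D\xi&=B\xi+\ell^2b+O\big(|\xi|^2+(a+|\xi|)\ell^2+a|\xi|+|X|^2\big),\\
\mathrm D\varphi&=\ell+O\big(|\ell|\,|\xi|+|\ell|^3+|X|^2\big),\\
\mathrm DX_j&=\big(A(\lambda_j(\varphi))+O(a+|\xi|+|X|^2)\big)X_j .
\end{aligned}\tag{5}$$

This computation is done in Appendix B.

Put $\zeta=\xi/\ell^2$ and $\zeta^\star=-B^{-1}b=(1,1-\gamma/2)$. Fix $M>0$, and suppose that $\ell>0$ is small, $|\zeta|\le M$, $|X|\le\ell^2$ and $a\le\ell$. Then (5) gives $\mathrm D\xi=B\xi+\ell^2b+O(\ell^3)$ and $\mathrm D\ell=O(\ell^2)$. Hence, with constants depending on $M$,

$$\begin{aligned}
\mathrm D\ell&=-\big(a+(1-\gamma)\mu\big)\ell+O(\ell^4), &\qquad \mathrm D\zeta&=B(\zeta-\zeta^\star)+O(\ell),\\
\mathrm D\varphi&=\ell+O(\ell^3), & \mathrm DX_j&=\big(A(\lambda_j(\varphi))+O(\ell)\big)X_j .
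\end{aligned}\tag{6}$$

We define the *rate* of a matrix $A$ as the largest real part of its eigenvalues if $\gamma=0$. If $\gamma>0$, it is $\gamma^{-1}$ times the logarithm of the spectral radius of $I+\gamma A$. A quantity $N\ge0$ *grows at rate at most* $\sigma$ if $\dot N\le\sigma N$, respectively $N(t+\gamma)\le e^{\gamma\sigma}N(t)$.

The eigenvalues of $B$ are $-1\pm i$, so its rate is negative. We fix a Euclidean norm $|\cdot|_B\ge|\cdot|$ on $\mathbb R^2$ in which $B$ acts as multiplication by $-1+i$.

The next lemma says that every normal direction is stable on average. Its proof relies on the contraction produced by the Hessian damping.

**Lemma 3.5.** *There exist $\kappa>0$ and smooth $2\pi$-periodic functions $\Phi_j\le0$, with $\Phi_0=0$, such that for all $\varphi$ and $0\le j\le4$ the rate of $A(\lambda_j(\varphi))$ is smaller than $\sigma_j(\varphi):=\Phi_j'(\varphi)-\kappa$.*

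*Proof.* The eigenvalues of $A(\lambda)$ are the roots of $s^2+\lambda s+\lambda$.

For $\lambda\in[0,4]$, they have real part $-\lambda/2$ and satisfy $|1+\gamma s|^2=1-\gamma(1-\gamma)\lambda$. Since $\gamma\le\frac12$, the rate is at most $\sigma(\lambda):=-\lambda/4$.

For $\lambda<0$, both roots have modulus at most $\sigma(\lambda):=\frac12\big(|\lambda|+\sqrt{\lambda^2+4|\lambda|}\big)$, which therefore bounds the rate.

Let $j\ge1$. The function $\lambda_j$ has mean $4/3$ and takes values in $[-\frac23,\frac{10}3]$. It is negative on a proportion $\frac2\pi\arcsin(1/\sqrt6)<0.27$ of the circle. On that part, $\sigma(\lambda_j)\le\sigma(-\frac23)=\frac{1+\sqrt7}{3}<1.22$. So the mean of the continuous function $\sigma\circ\lambda_j$ is at most

$$-\tfrac13+0.27\times1.22<-0.003 .$$

Take $\kappa=0.002$. There is a smooth periodic $\sigma_j>\sigma\circ\lambda_j$ with mean $-\kappa$, and we let $\Phi_j$ be a non-positive primitive of $\sigma_j+\kappa$.

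For $j=0$, we have $\lambda_0\in[1,2]$, so the rate is at most $-1/4<-\kappa$. ∎

Write $A=A(\lambda_j(\varphi))$. By Lemma 3.5, the Lyapunov equation

$$\begin{cases}(A-\sigma_jI)^\top Q+Q(A-\sigma_jI)=-I&\text{if }\gamma=0,\\ e^{-2\gamma\sigma_j}(I+\gamma A)^\top Q(I+\gamma A)-Q=-I&\text{if }\gamma>0\end{cases}$$

has a unique solution. It is positive definite, smooth and periodic in $\varphi$. Let $Q_j(\varphi)$ be a constant multiple of it with $Q_j\succeq5I$.

The right-hand sides above are negative definite uniformly in $\varphi$, so they absorb small changes in $A$ and in $\varphi$. Consequently, under (6) and for $\ell$ small,

$$N_j:=X_j^\top Q_j(\varphi)X_j\quad\text{grows at rate at most }2\sigma_j(\varphi). \tag{7}$$

We remove the oscillating part of this rate with the weighted quantity

$$V_j=\ell^{-4}\exp\big(-2\Phi_j(\varphi)/\ell\big)\,N_j .$$

### 3.3 Proof of Theorem 3.1

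We keep the setting of Section 3.2. We first build a trapping region, and then enter it from rest.

**Lemma 3.6.** *There exist $\delta,K>0$ with the following property. Let $a(t)=\alpha/t$ with $\alpha\in[0,1]$, and suppose that at some time*

$$\text{(i) }0<\ell<\delta,\qquad\text{(ii) }|\zeta-\zeta^\star|_B<\tfrac12,\qquad\text{(iii) }\max_jV_j<1,\qquad\text{(iv) }\frac1{(t\ell)^2}+\frac Kt<\delta^2 .$$

*Then (i)–(iv) hold at all later times, $v\to0$, and the set of accumulation points of $\theta$ is $\mathsf C$.*

*Proof.* Constants below do not depend on $\delta$, $K$ or $\alpha$, and $\delta$ is taken small. Since $\Phi_j\le0$ and $Q_j\succeq5I$, conditions (i)–(iv) imply

$$|\zeta|\le2,\qquad\mu\ge\ell^2/2,\qquad|X|\le\ell^2,\qquad a\le1/t\le\delta\ell .$$

So (6) and (7) apply. We check that each condition is preserved. This gives the claim by induction if $\gamma>0$, and by considering a first exit time if $\gamma=0$.

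*Condition (i).* By (6),

$$-(a+C\ell^2)\,\ell\le\mathrm D\ell\le-\ell^3/8. \tag{8}$$

So $\ell$ decreases and remains positive.

*Condition (ii).* If $\gamma=0$, the derivative of $|\zeta-\zeta^\star|_B$ on the boundary of (ii) is at most $-\frac12+O(\delta)<0$. If $\gamma>0$, its next value is at most $\frac12|1-\gamma+i\gamma|+O(\delta)<\frac12$.

*Condition (iii).* By (8), both $\mathrm D(1/\ell)$ and $\mathrm D\log\ell$ are $O(\delta)$. By (6), $\mathrm D\Phi_j(\varphi)=\Phi_j'(\varphi)\ell+O(\ell^2)$. Therefore

$$\mathrm D\big(-4\log\ell-2\Phi_j(\varphi)/\ell\big)=-2\Phi_j'(\varphi)+O(\delta).$$

Together with (7), this shows that $V_j$ grows at rate at most $-2\kappa+O(\delta)<0$.

*Condition (iv).* Since $\alpha\le1$ and $1/t\le\ell$, (8) gives $\mathrm D(t\ell)\ge-C\ell^2\,(t\ell)$. For $\gamma>0$, this uses $(1+\gamma/t)(1-\gamma\alpha/t)\ge1-\gamma^2/t^2$. It follows that

$$\mathrm D\,(t\ell)^{-2}\le C'\ell^2(t\ell)^{-2}=C'/t^2 .$$

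Also $\mathrm D(1/t)\le-1/(2t^2)$. With $K=2C'$, the left-hand side of (iv) is non-increasing.

It remains to identify the accumulation points. By (8), $\ell\to0$. Hence $\xi$, $X$ and $v$ tend to $0$, and $\theta$ approaches $\mathsf C$. On the other hand, (iv) gives $\ell\ge1/(\delta t)$. By (6), $\varphi\to+\infty$ while $\mathrm D\varphi\to0$. So every point of $\mathsf C$ is an accumulation point. ∎

The variable $w$ has played no role so far. Its purpose is to give a small tangential push to a trajectory that starts at rest.

**Lemma 3.7.** *Let $a\equiv0$. For $s>0$ small enough, the solution starting from $\theta^\circ=(e^{i\pi/4},0,s)$ and $v=0$ satisfies (i)–(iii) of Lemma 3.6 after some finite time $S$.*

The proof is postponed to Appendix B.

*Proof of Theorem 3.1.* Suppose first that $\beta=1$ and $\mathcal J=F$. Fix $\theta^\circ$ and $S$ as in Lemma 3.7.

Conditions (i)–(iii) are open. On a time interval of length $S$, solutions depend continuously on the initial state and on the coefficient $a$, which satisfies $0\le a\le1/t_0$. So there exist a neighborhood $\mathsf U$ of $(\theta^\circ,0)$ and $T_1,\ell_1>0$ with the following property. For all $t_0\ge T_1$ and $\alpha\in[0,1]$, every solution starting in $\mathsf U$ satisfies (i)–(iii) and $\ell\ge\ell_1$ at time $t_0+S$.

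After increasing $T_1$, condition (iv) holds as well. Lemma 3.6 then applies to all these solutions.

Now let $\beta>0$ be arbitrary, and let $(\theta,v)$ solve (2) for the loss (4). Define

$$\tilde\theta(\tau)=\theta^\circ+\theta(\beta\tau)/r,\qquad\tilde v(\tau)=\beta\,v(\beta\tau)/r .$$

This pair solves (2) for the loss $F$, with Hessian damping $1$, viscous damping $\alpha/\tau$, step-size $\gamma/\beta$ and initial time $t_0/\beta$. Take $\theta^\circ$, $\mathsf U$ and $T_1$ as above for the step-size $\gamma/\beta$, and set $T=\beta T_1$. For $r$ large, all states with $|\theta_0|+|v_0|\le R$ are mapped into $\mathsf U$.

The eigenvalue bound follows from Lemma 2.1, since $\nabla^2\mathcal J=\beta^{-2}\nabla^2F$ at corresponding points. ∎

## 4 Regimes Where Capture Is Impossible

In this section $\gamma=0$ and $t_0>0$ is arbitrary. "Almost any" refers to Lebesgue measure on the states $(\theta_0,v_0)\in\mathbb R^{2P}$.

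### 4.1 Main Avoidance Results

The first result shows that weak damping alone cannot cause capture.

**Theorem 4.1.** *Let $\beta=0$ and $a(t)=\alpha/t$ with $\alpha>0$. Assume that $\mathcal J$ has the Łojasiewicz property at every critical point. For almost any initialization, if $\theta$ is bounded, then $(\theta,v)$ has an accumulation point $(\theta^\star,0)$ where $\theta^\star$ is a second-order critical point.*

The second result shows that the bound $\alpha\le1$ in Theorem 3.1 cannot be improved for our loss.

**Theorem 4.2.** *Let $\beta>0$ and $a(t)=\alpha/t$ with $\alpha>1$. Assume that $\mathcal J$ is coercive and has the Łojasiewicz property with an exponent smaller than $3/4$ at every non-isolated critical point. Then every solution converges to some $(\theta^\star,0)$ with $\theta^\star$ critical. For almost any initialization, $\theta^\star$ is a second-order critical point.*

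Theorem 4.2 is proved in Appendix C. Both theorems apply to the example of Section 3.

**Corollary 4.3.** *Let $\mathcal J(\theta)=cF(\theta^\circ+\theta/r)$ with $c,r>0$. For almost any initialization, the solution of (1) converges to a global minimizer in each of the following cases:*

1. *$a(t)=\alpha/t$ with $\alpha>0$, and $\beta=0$;*
2. *$a(t)=\alpha/t$ with $\alpha>1$, and $\beta>0$;*
3. *$a\equiv\alpha>0$ and $\beta>0$.*

*Proof.* In case 1, the energy $\mathcal J(\theta)+\frac12|v|^2$ is non-increasing, so solutions are bounded. By Theorem 4.1 and Lemma 2.1, the energy tends to $0$ for almost any initialization. The zeros of $\mathcal J$ are finitely many, so $\theta$ converges to one of them.

Case 2 follows from Theorem 4.2 and Lemma 2.1.

Case 3 is known [2], and we recall the argument. The function $(1+\alpha\beta)\mathcal J(\theta)+\frac12|v|^2$ is non-increasing, so solutions are bounded. For analytic losses, bounded solutions converge to a critical point with $v\to0$ [1]. Lemma 4.4 below and Lemma 2.1 conclude. ∎

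Thus, among the dynamics (1) with damping $\alpha/t$, $\alpha>0$, and $t_0$ large, the strict saddles of our loss capture a set of positive measure when the Newtonian term of Theorem 3.1 is present and $\alpha\le1$. They do not if that term is removed or if $\alpha>1$.

### 4.2 A Volume Estimate Near Strict Saddles

We use a quantitative form of the cone argument behind the stable manifold theorem.

**Lemma 4.4.** *Let $\beta\ge0$, and let $a$ be constant or equal to $\alpha/t$, with $a\ge0$. Let $\theta^\star$ be a strict saddle. There exist a closed neighborhood $\mathsf N$ of $(\theta^\star,0)$ and $C,\nu,T^\star>0$ with the following property. For $T\ge T^\star$ and $S\ge0$, the states at time $T$ whose solution stays in $\mathsf N$ on $[T,T+S]$ form a set of measure at most $Ce^{-\nu S/2}$.*

*In particular, almost no solution converges to a point $(\theta^\star,0)$ with $\theta^\star$ a strict saddle.*

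*Proof.* Let $a_\infty=\lim a$, and let $G$ be the Jacobian at $(\theta^\star,0)$ of the field (2) with $a=a_\infty$. As in [6], the eigenvalues of $G$ are the roots of $s^2+(a_\infty+\beta\lambda)s+\lambda$, where $\lambda$ ranges over the spectrum of $\nabla^2\mathcal J(\theta^\star)$. One of these roots is positive.

Split $\mathbb R^{2P}=\mathsf E^u\oplus\mathsf E^{cs}$ according to whether the real part of the eigenvalue is positive or not. There exist $\nu>0$ and an inner product making this sum orthogonal such that

$$\langle Gf,f\rangle\ge\nu|f|^2\ \text{ on }\mathsf E^u,\qquad \langle Gf,f\rangle\le\tfrac\nu4|f|^2\ \text{ on }\mathsf E^{cs}.$$

Choose a closed ball $\mathsf N$ and a time $T^\star$ so that the Jacobian of (2) is within $\nu/4$ of $G$ on $\mathsf N$ for $t\ge T^\star$.

Take two solutions staying in $\mathsf N$ on $[T,T+S]$. Write their difference as $f^u+f^{cs}$, and put $q=|f^u|^2-|f^{cs}|^2$. Then

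$$\dot q\ge2\nu|f^u|^2-\tfrac\nu2|f^{cs}|^2-\tfrac\nu2\big(|f^u|^2+|f^{cs}|^2\big)\ge\nu q .$$

If $f^{cs}(T)=0$, this gives $|f^u(T)|\le e^{-\nu S/2}\operatorname{diam}\mathsf N$. So every slice of our set parallel to $\mathsf E^u$ has at most this diameter. Fubini's theorem gives the bound.

For the last claim, cover the points $(\theta^\star,0)$ by the interiors of countably many such balls, using Lindelöf's lemma. A solution converging to one of these points stays in one of the balls from some integer time $k\ge T^\star$ on. The corresponding states at time $k$ form a null set. Its preimage under the flow is null, because the flow is a $C^1$ diffeomorphism onto its image. ∎

### 4.3 Proof of Theorem 4.1

For $\beta=0$, phase-space volume shrinks only polynomially in time. We show that a bounded solution makes stops much longer than $\log t$. By Lemma 4.4, such stops are too unlikely near a strict saddle.

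*Proof.* Let $\theta$ be a bounded solution and $g=\nabla\mathcal J(\theta)$. The energy $E=\mathcal J(\theta)+\frac12|v|^2$ satisfies $\dot E=-\frac\alpha t|v|^2$, so it decreases to a limit $E_\infty$. For integers $k\ge t_0$, put

$$h_k=E(k)-E_\infty,\qquad m_k=\Big(\int_k^{k+1}|v|^2\Big)^{1/2}.$$

**Step 1: we show that $|v|+|g|\le Cm_k$ on $[k,k+1]$.** The Hessian is bounded along the solution, so $g$ varies by at most $Cm_k$ on this interval. Choose $t_1$ in its first third and $t_2$ in its last third with $|v(t_i)|\le\sqrt3\,m_k$. Integrating $\dot v=-av-g$ over $[t_1,t_2]$ gives $|g(t_1)|\le Cm_k$. The bound on $g$ follows, and then the bound on $v$.

**Step 2: we show that $\sum_km_k/k<\infty$.** Take a closed ball containing the solution. By compactness, there exist $\vartheta\in[\frac12,1)$ and $\eta>0$ such that $|\mathcal J-E_\infty|^\vartheta\le C|\nabla\mathcal J|$ at the points of this ball where $|\mathcal J-E_\infty|\le\eta$.

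If $k$ is large and $m_k$ is small, Step 1 shows that $\theta(k)$ is such a point. Then

$$h_k^\vartheta\le|\mathcal J(\theta(k))-E_\infty|^\vartheta+|v(k)|^{2\vartheta}\le Cm_k .$$

If $m_k$ is not small, the same bound holds because $h_k$ is bounded. When $h_k>0$, concavity gives

$$h_k^{1-\vartheta}-h_{k+1}^{1-\vartheta}\ge(1-\vartheta)\,h_k^{-\vartheta}\,\frac{\alpha\,m_k^2}{k+1}\ge c\,\frac{m_k}{k}.$$

If $h_k=0$, then $m_k=0$. Summing over $k$ proves the claim.

**Step 3: long stops.** By Step 2, the numbers $d_n=2^{-n}\sum_{2^n\le k<2^{n+1}}m_k$ are summable. Hence $\liminf nd_n=0$. Choose integers $n_i\to\infty$ and $R_i\to\infty$ with $R_i\le n_i$ and $R_in_id_{n_i}\to0$.

For $i$ large, the block $[2^{n_i},2^{n_i+1})$ contains at least $2^{n_i-1}/(R_in_i)$ disjoint runs of $R_in_i$ consecutive integers. On one of them, starting at some $k_i$, the sum of the $m_k$ is at most $2R_in_id_{n_i}$, which tends to $0$.

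So on $[k_i,k_i+R_in_i]$ the length of the path $\theta$ tends to $0$. By Step 1, so do the suprema of $|v|$ and $|g|$. Along a subsequence, $\theta(k_i)$ converges to a critical point $\theta^\star$. Since $n_i\ge\log k_i$ for large $i$, we obtain:

> $(\ast)$ For every neighborhood of $(\theta^\star,0)$ and every $R>0$, the solution stays in that neighborhood on $[k,k+R\log k]$ for infinitely many integers $k$.

**Step 4: for almost any initialization, $\theta^\star$ is not a strict saddle.** Fix one of the countably many balls $\mathsf N$ from the proof of Lemma 4.4, with its constant $\nu$. Choose $R$ with $\nu R/2>\alpha P+1$.

The field (2) has divergence $-\alpha P/t$, so the flow from $t_0$ to $k$ multiplies volumes by $(t_0/k)^{\alpha P}$. For large $k$, the initializations whose solution stays in $\mathsf N$ on $[k,k+R\log k]$ therefore have measure at most

$$C\,(k/t_0)^{\alpha P}\,k^{-\nu R/2}.$$

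This is summable in $k$. By the Borel–Cantelli lemma, only a null set of initializations does so for infinitely many $k$. Outside the union of these countably many null sets, $(\ast)$ cannot hold at a strict saddle. ∎

## 5 Conclusion

The saddle-avoidance theorems for DIN and INNA concern limit points, and for zero damping they cannot be extended to accumulation points, even on quartic losses with no spurious minimizers. The same is true for the damping $\alpha/t$ with $\alpha\le1$ and a large initial time. The Hessian damping contracts stable directions exponentially while hardly slowing the motion along a set of critical points. The dynamics then reacts to an average of the normal growth rates rather than to the Hessian at any one point. Nesterov's ODE lacks this contraction and is almost surely not captured.

Our avoidance results are proved for the ODE only. We leave open their discrete counterparts, capture for step-sizes above $\beta/2$, and the case $\beta>0$, $\alpha>1$ for losses with Łojasiewicz exponent $3/4$ or more.

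# Appendices

## A Proof of Lemma 2.1

Write $c_j=\langle u_j,z\rangle^2=|z|^2\cos^2(\varphi-j\pi/4)$. The zeros of $F$ are the sixteen points where $w=0$, $|z|=1$, $z\perp u_j$ for some $j$, $x_j^2=1/6$, and the other coordinates of $x$ vanish.

Critical points are characterized by

$$w=0,\qquad\big(c_j+|x|^2-\tfrac16\big)x_j=0\ \ \text{for all }j,\qquad\Big(4\sum_jx_j^2u_ju_j^\top\Big)z=(1-|z|^2)z .$$

In particular $|x|^2\le1/6$, so the matrix in the last equation is at most $\frac23I$.

We also use a simple fact. For $z\neq0$, at most two of the $c_j$ share a given value. If $c_i=c_j$ with $i\ne j$, then $c_j/|z|^2=\cos^2(k\pi/8)$ for some $k\in\{1,2,3\}$, and $\partial_\varphi c_i=-\partial_\varphi c_j\ne0$.

**Case $z=0$.** The $z$-block of the Hessian is at most $-\frac13I$, so the point is a strict saddle. Either $x=0$, and the point is non-degenerate, or it lies on the sphere $|x|^2=1/6$. The Hessian is non-degenerate in the directions normal to this sphere. At distance $d$ from it, $F$ differs from its critical value by $O(d^2)$, and $|\nabla F|\ge cd$. This gives the exponent $1/2$, hence also $2/3$.

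**Case $z\ne0$, $x\ne0$.** The last equation gives $|z|^2\ge1/3$. All indices with $x_j\ne0$ share the value $c_j=\frac16-|x|^2<|z|^2/2$, so there are one or two of them. The angular equation reads $\sum_jx_j^2\,\partial_\varphi c_j=0$.

If there is one index $j$, then $\partial_\varphi c_j=0$. This forces $c_j=0$, and the point is a zero of $F$.

If there are two indices $i,j$, then $c_i=c_j=s_0|z|^2$ with $s_0=\sin^2(\pi/8)$, and $x_i^2=x_j^2$. Moreover,

$$|x|^2+s_0|z|^2=\tfrac16,\qquad|z|^2+4s_0|x|^2=1 .$$

This linear system is non-singular, so there are finitely many such points. Writing $(x_i,x_j)=|x|(\cos\chi,\sin\chi)$, we find

$$\partial_\chi^2F=0,\qquad\partial_\varphi\partial_\chi F=2|x|^2\sin(2\chi)\,(\partial_\varphi c_j-\partial_\varphi c_i)\ne0 .$$

So the Hessian is indefinite, and these points are strict saddles.

**Case $z\ne0$, $x=0$.** These are the points of $\mathsf C$, where $F=1/36$. Some $j$ has $c_j\le s_0$, and for this index

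$$\partial_{x_j}^2F=4c_j-\tfrac23\le\tfrac43-\sqrt2<-0.08 .$$

This proves the first two claims.

It remains to find the exponent near a point of $\mathsf C$. Let $\epsilon=|\nabla F|$, so that $|w|\le\epsilon$. At the base point, at most one index $j$ has $c_j=1/6$. For all other indices $i$, the formula $\partial_{x_i}F=4(c_i+|x|^2-\frac16)x_i$ gives $|x_i|\le C\epsilon$.

For the exceptional index, $\partial_\varphi c_j\ne0$. So the identity

$$\partial_\varphi F=2\sum_ix_i^2\,\partial_\varphi c_i+O(w^2)$$

gives $x_j^2\le C\epsilon$. In all cases $|x|^2\le C\epsilon$.

Next, with $\mu=|z|^2-1$, we have $\langle z,\nabla_zF\rangle=\mu|z|^2+O(|x|^2+w^2)$, so $|\mu|\le C\epsilon$. Finally,

$$F-\tfrac1{36}=\tfrac14\mu^2+\tfrac12\sum_ix_i\,\partial_{x_i}F-|x|^4+\tfrac12(1+z_1^2)w^2=O(\epsilon^{3/2}).$$

This is the exponent $2/3$. ∎

## B Missing Proofs of Section 3

*Proof of Lemma 3.4.* Write $g=\nabla_zF=\mu z+e$, where $e=O(|X|^2)$. Then $\mathrm Dz=p-g$ and $\mathrm Dp=-ap-(1-a)g$.

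The product rule $\mathrm D(fh)=f\,\mathrm Dh+h\,\mathrm Df+\gamma\,\mathrm Df\,\mathrm Dh$ gives the exact identities

$$\mathrm D\ell=-\big(a+(1-\gamma)\mu\big)\ell-(1-a)\operatorname{Im}(\bar ze)-(1-\gamma)\operatorname{Im}(\bar ep), \tag{9}$$

$$\mathrm D\mu=2\rho-2\operatorname{Re}(\bar zg)+\gamma|p-g|^2,$$

$$\mathrm D\rho=(1-\gamma a)|p|^2-a\rho-(1-a)\operatorname{Re}(\bar zg)-(1+\gamma-2\gamma a)\operatorname{Re}(\bar gp)+\gamma(1-a)|g|^2 .$$

The first two lines of (5) follow by substituting

$$|p|^2=\frac{\rho^2+\ell^2}{1+\mu},\quad \operatorname{Re}(\bar zg)=\mu+\mu^2+O(|e|),\quad \operatorname{Re}(\bar gp)=\mu\rho+O(|e|),\quad |g|^2=O(\mu^2+|e|).$$

For the angle, let

$$\omega=\frac{\mathrm Dz}{z}=\frac{\rho+i\ell}{1+\mu}-\mu+O(|e|).$$

Then $\mathrm D\varphi=\operatorname{Im}\omega$ if $\gamma=0$, and $\mathrm D\varphi=\gamma^{-1}\arg(1+\gamma\omega)$ otherwise. Both give the third line.

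The last line follows from $\partial_{x_j}F=\big(\lambda_j(\varphi)+O(|\mu|+|x|^2)\big)x_j$ and $\partial_wF=\big(\lambda_0(\varphi)+O(|\mu|)\big)w$. ∎

*Proof of Lemma 3.7.* We count time from $0$, and constants do not depend on $s$. The components $X_1,\dots,X_4$ remain zero, so $e=z_1w^2$ and $-\operatorname{Im}(\bar ze)=z_1z_2w^2$. Let $S=(\log s)^2$, rounded up to a multiple of $2\gamma$ if $\gamma>0$.

Suppose that

$$|\xi|+|\ell|\le s^{3/2},\qquad|X_0|\le s^{3/4} \tag{10}$$

hold before some time $t\le S$. They do hold initially. For $s$ small, we deduce the following bounds up to and including time $t$.

- By (5), $|\mathrm D\varphi|\le Cs^{3/2}$, so $|\varphi-\pi/4|\le s$.
- Hence $\mathrm DX_0=(A(3/2)+O(s))X_0$. Since $A(3/2)$ has negative rate, $|X_0(t)|\le Cse^{-ct}$.
- By (9), $\mathrm D\ell=\frac12w^2+O(s^3)$, so $|\ell|\le Cs^2$.
- By (5), $\mathrm D\xi=B\xi+O(s^2)$, so $|\xi|\le Cs^2$.

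These bounds strictly improve (10). They therefore hold on all of $[0,S]$.

Since $w(0)=s$ and $|\mathrm Dw|\le Cs$, the equation for $\mathrm D\ell$ also gives $\ell\ge cs^2$ on $[1,S]$. Inserting the improved bounds in (5) yields

$$\mathrm D\xi=B\xi+O\big(s^4+s^2e^{-2ct}\big).$$

The quantity $e^{-cS/2}$ decays faster than any power of $s$. So on $[S/2,S]$ we have $|\xi|\le Cs^4\le M\ell^2$, with $M$ independent of $s$, and $|X|\le s^5\le\ell^2$.

Thus (6) applies on $[S/2,S]$, where it reads $\mathrm D\zeta=B(\zeta-\zeta^\star)+O(s^2)$. As $s\to0$, we get

$$\zeta(S)\to\zeta^\star,\qquad0<\ell(S)\to0,\qquad V_0(S)=O(s^{-8}s^{10})\to0,$$

while $V_j(S)=0$ for $j\ge1$. Conditions (i)–(iii) therefore hold at time $S$ for $s$ small. ∎

## C Proof of Theorem 4.2

Let $g=\nabla\mathcal J(\theta)$ and $E=\mathcal J(\theta)+\frac12|v|^2$. From (2),

$$\dot E=-\beta|g|^2-a|v|^2+a\beta\langle g,v\rangle\le-\tfrac\beta2|g|^2-a\big(1-\tfrac{a\beta}2\big)|v|^2 .$$

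In particular, $\dot E\le\beta a^2(E-\inf\mathcal J)$. Since $a^2$ is integrable and $\mathcal J$ is coercive, the solution is global and bounded.

Fix $\alpha'\in(1,\alpha)$. For $t$ large,

$$\dot E\le-\tfrac\beta2|g|^2-\tfrac{\alpha'}t|v|^2. \tag{11}$$

So $E$ eventually decreases to a limit $E_\infty$, and $g$ is square-integrable. Being Lipschitz in time, $g$ tends to $0$. It follows that $\dot v\to0$ and $\dot\theta-v\to0$. Since $\theta$ is bounded, this forces $v\to0$.

The accumulation points of $\theta$ thus form a compact connected set of critical points, on which $\mathcal J=E_\infty$. Suppose that this set is not a single point. Then none of its points is an isolated critical point. So there is $\vartheta\in(\frac12,\frac34)$ such that, for $t$ large,

$$|\mathcal J(\theta)-E_\infty|\le C|g|^{1/\vartheta}.$$

Put $h=E-E_\infty$, so that $|v|^2=2h-2(\mathcal J(\theta)-E_\infty)$. By (11) and Young's inequality,

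$$\dot h\le-\frac{2\alpha'}th+\frac Ct|g|^{1/\vartheta}-\frac\beta2|g|^2\le-\frac{2\alpha'}th+Ct^{-q},\qquad q=\frac{2\vartheta}{2\vartheta-1}>3 .$$

Hence $h=O(t^{-2-\eta})$ for some $\eta>0$. By (11), $\int_T^\infty|g|^2=O(T^{-2-\eta})$ as well.

Since $1/(2\vartheta)>2/3$, for $t$ large we have

$$|\dot\theta|\le|v|+\beta|g|\le\sqrt{2h}+C|g|^{2/3}.$$

Hölder's inequality then gives

$$\int_T^{2T}|\dot\theta|\le CT^{-\eta/2}+CT^{2/3}\Big(\int_T^{2T}|g|^2\Big)^{1/3}=O\big(T^{-\eta/3}\big).$$

Summing over dyadic values of $T$ shows that $\theta$ has finite length. This contradicts the assumption that it has several accumulation points.

So $(\theta,v)$ converges to some $(\theta^\star,0)$ with $\theta^\star$ critical. By Lemma 4.4, $\theta^\star$ is a strict saddle only for a null set of initializations. ∎
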